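# On the exceptional levels of the fuzzy normal cone formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai and Théra proved that, in an Asplund space $X$, Fréchet normals to a sublevel set of a lower semicontinuous function are norm limits of positive multiples $\lambda\zeta$ of nearby subgradients, unless those subgradients can be arbitrarily small. We ask at how many levels the approximation really fails, and how large $\lambda$ must be. For infinite-dimensional $X$, the possible sets of failure are exactly the sets of reals of cardinality at most the density character of $X$. For separable $X$, the formula becomes an equality for norm limits of normals, outside a meagre set of levels. In $\mathbb R^n$, $n\ge2$, at almost every level, every proximal normal is approximated within $\epsilon$ with $\lambda=o(\epsilon^{1-n})$. For $\beta\ge n-1$, the levels at which the bound $O(\epsilon^{-\beta})$ fails have Hausdorff dimension at most $(n+1)/(\beta+2)$. Both estimates are sharp.

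**Key words.** Fréchet subdifferential, normal cone, level set, fuzzy multiplier rule, Hausdorff dimension.

**AMS subject classifications.** 49J52, 90C30, 28A78

## 1. Introduction

Let $X$ be an Asplund space, let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and put $S_c:=\{f\le c\}$. Multiplier rules for the problem
$$(\mathfrak P_c)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f(x)\le c$$
depend on describing the normals to $S_c$ by subgradients of $f$. For $\bar x\in\operatorname{dom}f$, $\xi\in X^*$ and $\epsilon>0$, let $\Lambda(\bar x,\xi;\epsilon)$, or briefly $\Lambda(\epsilon)$, be the infimum of the $\lambda>0$ for which some $x$ and $\zeta\in\partial^Ff(x)$ satisfy
$$\|x-\bar x\|<\epsilon,\qquad f(x)<f(\bar x)+\epsilon,\qquad \|\lambda\zeta-\xi\|<\epsilon. \tag{1.1}$$
Here $\inf\emptyset=+\infty$. By lower semicontinuity, (1.1) forces $f(x)\to f(\bar x)$ as $\epsilon\to0$. Set
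$$K_f(\bar x):=\{\xi:\ \Lambda(\bar x,\xi;\epsilon)<+\infty\text{ for all }\epsilon>0\}.$$

Ngai and Théra [10, Theorem 4.1], extending a result of [2] for reflexive spaces, showed that each $\bar x\in S_c$ satisfies at least one of the following:

(A1) there are $(x_k,f(x_k))\to(\bar x,f(\bar x))$ and $\zeta_k\in\partial^Ff(x_k)$ with $\|\zeta_k\|\to0$;

(A2) $N^F(S_c,\bar x)\subseteq K_f(\bar x)$.

For continuous $f$, their Theorem 4.4 treats $\{f=c\}$. Its second alternative is

(B2) $N^F(\{f=c\},\bar x)\subseteq K_f(\bar x)\cup K_{-f}(\bar x)$.

Alternative (A1) need not be rare. It holds everywhere for a continuous function whose local minimizers are dense, and the theorem then gives no information. We therefore ask: *at how many levels does (A2) actually fail, and how large must $\lambda$ be when it holds?* The main result of [10] is that all fuzzy multipliers can be taken nonzero. The second half of our question asks how far from zero the multiplier $1/(1+\lambda)$ of the objective can be kept.

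Earlier results without qualification conditions give weak* approximation [11], [4], or assume convexity or finite dimension [3]. Sard-type theorems exclude degeneracy at most levels for $C^n$ data on $\mathbb R^n$ [13] and for definable data [1], but this approach already fails for $C^1$ functions [14]. Clarke [5] proved calmness for almost every right-hand side without smoothness, but his null set depends on the objective. Our results concern arbitrary lower semicontinuous $f$ and approximation in norm, and the exceptional sets depend only on $f$.

Section 2 recalls the tools. Section 3 characterizes the sets of levels at which (A2) fails, and proves a generic reverse inclusion in separable spaces. Section 4 bounds $\Lambda$ for proximal normals in $\mathbb R^n$ and derives a quantitative multiplier rule. Section 5 shows that these bounds are sharp and have no counterpart in $\ell_2$.

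## 2. Fréchet subdifferentials and normals

We write $B(x,r)$ for a closed ball, $\operatorname{dens}X$ for the density character of $X$, and $\delta_S$ for the indicator function of $S$. By definition, $\zeta\in\partial^Ff(x)$ if $f(x)$ is finite and
$$f(x+h)\ge f(x)+\langle\zeta,h\rangle-o(\|h\|).$$
We put $N^F(S,x):=\partial^F\delta_S(x)$. In a Hilbert space, $\xi$ is a *proximal normal* to $S$ at $x\in S$ if $\langle\xi,y-x\rangle\le A\|y-x\|^2$ for some $A$ and all $y\in S$. If a $C^2$ function $f_0$ has a local minimum on $S$ at $x$, then $-\nabla f_0(x)$ is such a normal.

**Proposition 2.1.** (Fabian [6]) *Let $y\in\operatorname{dom}g$ be a local minimizer of $g+\psi$, where $g$ is lower semicontinuous and $\psi$ is locally Lipschitz. For every $\eta>0$ there are $x,x'\in B(y,\eta)$ such that $|g(x)-g(y)|\le\eta$ and*
$$0\in\partial^Fg(x)+\partial^F\psi(x')+\eta B_{X^*}.$$

**Lemma 2.2.** (Ioffe, Mordukhovich–Shao; see [10, Lemma 2.2]) *Let $(\xi,-\lambda)\in N^F(\operatorname{epi}f,(y,c))$.*

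*(i) If $\lambda>0$, then $f(y)=c$ and $\xi/\lambda\in\partial^Ff(y)$.*

*(ii) If $\lambda=0$, there are $(x_k,f(x_k))\to(y,f(y))$, $\lambda_k\downarrow0$ and $\zeta_k\in\partial^Ff(x_k)$ with $\|\lambda_k\zeta_k-\xi\|\to0$.*

Let $\xi\in N^F(S_c,\bar x)$. If $f(\bar x)<c$ or $\xi=0$, then $(\xi,0)$ is a Fréchet normal to $\operatorname{epi}f$ at $(\bar x,f(\bar x))$, so $\Lambda\equiv0$. When bounding $\Lambda$, we may thus assume that $f(\bar x)=c$ and $\xi\ne0$.

**Lemma 2.3.** *Let $f$ be real-valued and continuous. Each Fréchet normal to $\{f=c\}$ is a Fréchet normal to $\{f\le c\}$ or to $\{f\ge c\}$ at the same point. In a Hilbert space, the same holds for proximal normals.*

*Proof.* Let $\xi\ne0$ be a Fréchet normal at $\bar x$. For each $\delta\in(0,\|\xi\|)$ there is $r_\delta>0$ such that the convex set
$$\{\bar x+h:\ \langle\xi,h\rangle>\delta\|h\|,\ \|h\|<r_\delta\}$$
misses $\{f=c\}$. Any two of these sets meet, so $f-c$ has one sign on their union. This proves the first assertion. For a proximal normal, use an open exterior ball instead. □

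Applied to $f$ and $-f$, the upper bounds of Theorems 3.2 and 4.2 below therefore also cover a continuous equality constraint.

## 3. The exceptional levels

Let $E(f)$ be the set of $c\in\mathbb R$ such that (A2) fails at some point of $S_c$. We begin with a penalization lemma.

**Lemma 3.1.** *Let $f(\bar x)=c$ and $r,t\in(0,\epsilon)$. Suppose that*
$$\langle\xi,y-\bar x\rangle\le\epsilon r/8\quad\text{for all }y\in S_{c+t}\cap B(\bar x,r). \tag{3.1}$$
*Then $\Lambda(\bar x,\xi;\epsilon)<+\infty$.*

*Proof.* Put $\eta:=\epsilon r/8$ and $\theta(s):=\eta e^{M(s-c)}$, with $M$ so large that $\theta(c+t)>\eta+\|\xi\|r$. The function
$$\varphi:=\theta\circ f-\langle\xi,\cdot-\bar x\rangle$$
is at least $-\eta$ on $B(\bar x,r)$, and $\varphi(\bar x)=\eta$. Ekeland's principle gives $y\in B(\bar x,r/2)$ with $\varphi(y)\le\eta$ which locally minimizes $\varphi+\frac\epsilon2\|\cdot-y\|$. In particular, $\theta(f(y))<\theta(c+t)$.

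By Proposition 2.1, there are $x\in B(\bar x,r)$ with $f(x)<c+t$ and $x^*\in\partial^F(\theta\circ f)(x)$ with $\|x^*-\xi\|<\epsilon$. Since $\theta^{-1}$ is increasing and differentiable, $x^*/\theta'(f(x))\in\partial^Ff(x)$. □

**Theorem 3.2.** *Let $X$ be an Asplund space.*

*(i) If $\dim X<\infty$, then $E(f)=\emptyset$.*

*(ii) If $\dim X=\infty$, then $\operatorname{card}E(f)\le\operatorname{dens}X$. In particular, $E(f)$ is countable when $X$ is separable.*

*(iii) If $\dim X=\infty$, every $E\subseteq\mathbb R$ with $\operatorname{card}E\le\operatorname{dens}X$ equals $E(f)$ for some Lipschitz $f$. For this function, (B2) also fails at every level in $E$.*

Part (i) is the familiar compactness argument and is included for later use.

*Proof.* For a closed ball $B$ and $\xi'\in X^*$, the function
$$\sigma_{B,\xi'}(c):=\sup\{\langle\xi',y\rangle:y\in S_c\cap B\}$$
is nondecreasing, so it has countably many discontinuities. Let the centre of $B$ and the functional $\xi'$ range over dense sets of least cardinality, and let the radius be rational. Let $Z$ be the set of levels at which one of these functions is not right continuous.

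In finite dimension, $Z=\emptyset$ by compactness. Otherwise $\operatorname{card}Z\le\operatorname{dens}X$, because $\operatorname{dens}X^*=\operatorname{dens}X$ for Asplund spaces (see [8]). For (i) and (ii), it suffices to show that $E(f)\subseteq Z$.

Let $f(\bar x)=c\notin Z$, $\xi\in N^F(S_c,\bar x)$, $\epsilon>0$ and $\delta:=\epsilon/64$. Choose $r\in(0,\epsilon)$ such that $\langle\xi,y-\bar x\rangle\le\delta\|y-\bar x\|$ on $S_c\cap B(\bar x,3r)$. Choose $B$ and $\xi'$ in our families with
$$B(\bar x,r)\subseteq B\subseteq B(\bar x,3r),\qquad\|\xi'-\xi\|\le\delta.$$
Then $\langle\xi',y-\bar x\rangle\le6\delta r$ on $S_c\cap B$. By right continuity, the bound $7\delta r$ holds on $S_{c+t}\cap B$ for small $t>0$. This implies (3.1), so $\xi\in K_f(\bar x)$.

We turn to (iii). If $E=\emptyset$, take $f=0$. Otherwise, since the assertions are invariant under renorming, write $X=\mathbb R\times Y$ with $\|(\tau,v)\|=|\tau|+\|v\|$. Choose unit vectors $u_k\in Y$, $k\ge1$, with no convergent subsequence, and put
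$$\rho_k(\tau,v):=\|v-\tau_+u_k\|+(|\tau|-1)_+ .$$
Each $\rho_k$ is 2-Lipschitz, and
$$\|z\|\le2+2\rho_k(z),\qquad d(z,\{\rho_k\le a\})\le2(\rho_k(z)-a)_+\quad(a\ge0). \tag{3.2}$$
For the second inequality, first move $v$ towards $\tau_+u_k$, and then move along the broken line $v=\tau_+u_k$.

A maximal 10-separated subset of $Y$ has cardinality at least $\operatorname{dens}X$, since its rational multiples are dense in $Y$. We can therefore choose $z_e=(2e,v_e)$, $e\in E$, with $\|v_e-v_{e'}\|\ge10$ for $e\ne e'$. Define
$$f(z):=\inf_{e\in E,\ k\ge1}\big\{e+\tfrac1k+\rho_k(z-z_e)\big\}.$$
On $B(z_e,1)$, the terms with index $e'\ne e$ exceed $e+3$, by (3.2). Hence $f$ is finite and 2-Lipschitz, and
$$f(z_e+z)=e+g(z)\quad(\|z\|\le1),\qquad g(\tau,v):=\inf_k\big\{\tfrac1k+\|v-\tau_+u_k\|\big\}.$$

*Case 1: $c=e\in E$.* The function $g$ is nonnegative and vanishes exactly on $\{\tau\le0,\ v=0\}$. Thus $\xi(\tau,v):=\tau$ is a Fréchet normal at $z_e$ to both $S_e$ and $\{f=e\}$. We claim that every $\zeta\in\partial^Fg(z)\cup\partial^F(-g)(z)$ satisfies
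$$\inf_{\|w\|\le3}\langle\zeta,(1,w)\rangle\le0. \tag{3.3}$$
This gives $\|\lambda\zeta-\xi\|\ge1/4$ for all $\lambda>0$, so that (A2) and (B2) fail.

Write $z=(\tau,v)$. If $\tau<0$, take $w=0$. If $\tau\ge0$ and $\zeta\in\partial^Fg(z)$, then (3.3) follows from
$$\inf_kg(z+h(1,u_k))\le g(z)\qquad(h>0).$$

Finally, let $\tau\ge0$ and $\zeta\in\partial^F(-g)(z)$. Take $w:=v/\max\{\tau,\|v\|/3\}$, with $w=0$ if $z=0$. It suffices to check that
$$\|v-\tau u_k+h(w-u_k)\|\ge\|v-\tau u_k\|\qquad(h>0,\ k\ge1).$$
If $\|v\|\le3\tau$, this follows by homogeneity. Otherwise, let $v^*$ be a norming functional of $v-\tau u_k$. Then $\langle v^*,v\rangle\ge\|v\|-2\tau\ge\|v\|/3$, so $\langle v^*,w-u_k\rangle\ge0$. The claim follows.

*Case 2: $c\notin E$.* Let $f(\bar x)=c$. At most one $e$ satisfies $\|\bar x-z_e\|<5$. Choose $\delta\in(0,1)$ such that, for this $e$ if it exists, $(c,c+\delta)$ contains no number $e+1/k$.

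Let $0<2t<\delta$ and $y\in S_{c+t}\cap B(\bar x,1)$. Some pair $(e,k)$ satisfies
$$e+\tfrac1k+\rho_k(y-z_e)<c+2t.$$
If $e+1/k>c$, then $\rho_k(y-z_e)<1$, and (3.2) gives $\|\bar x-z_e\|<5$. This contradicts the choice of $\delta$. Hence $e+1/k\le c$, and (3.2) gives $d(y,S_c)\le4t$.

Given $\xi\in N^F(S_c,\bar x)$ and $\epsilon>0$, choose $0<r<\min\{1,\epsilon\}$ such that $\langle\xi,\cdot-\bar x\rangle\le\epsilon r/16$ on $S_c\cap B(\bar x,2r)$. The distance estimate yields (3.1) for small $t$. Thus $c\notin E(f)$. □

Combining (ii) with Proposition 2.1 gives a multiplier rule in norm. If $X$ is separable, then for all but countably many $c$, for every locally Lipschitz $f_0$, every local solution $\bar x$ of $(\mathfrak P_c)$ and every $\epsilon>0$, there are $x_0,x_1\in B(\bar x,\epsilon)$ and $\lambda>0$ with
$$0\in\partial^Ff_0(x_0)+\lambda\partial^Ff(x_1)+\epsilon B_{X^*}.$$

We next reverse the inclusion. Let $N(S,\bar x)$ be the set of norm limits of sequences $\xi_k\in N^F(S,x_k)$ with $x_k\to\bar x$. The category argument below follows the pattern of Fort's theorem [7].

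**Theorem 3.3.** *Let $X$ be a separable Asplund space. For all $c$ outside a meagre set,*
$$N(S_c,\bar x)=K_f(\bar x)\quad\text{whenever }f(\bar x)=c. \tag{3.4}$$
*Conversely, for every meagre set of levels there is a Lipschitz function on $\mathbb R^2$ for which (3.4) fails at each of them.*

*Proof.* For $W$ in a countable base of $X\times X^*$, let $O_W$ be the interior of the set of $c$ such that the graph of $N^F(S_c,\cdot)$ meets $W$. We claim that
$$\zeta\in\partial^Ff(x),\quad\lambda>0,\quad(x,\lambda\zeta)\in W\quad\Longrightarrow\quad f(x)\in\overline{O_W}. \tag{3.5}$$
Choose $\delta,r>0$ such that $B(x,r)\times B(\lambda\zeta,3\delta)\subseteq W$ and
$$\psi(y):=\delta\|y-x\|-\langle\lambda\zeta,y-x\rangle\ge\lambda(f(x)-f(y))\quad\text{on }B(x,r).$$
Let $0<t<\delta r/(2\lambda)$. On $S_{f(x)+t}\cap B(x,r)$ we have $\psi\ge-\lambda t$, while $\psi(x)=0$. Ekeland's principle with slope $\delta$ and Proposition 2.1 give a Fréchet normal to $S_{f(x)+t}$ within $3\delta$ of $\lambda\zeta$, at a point of $B(x,r)$. This proves (3.5).

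Discard $E(f)$ and the boundaries of the open sets $O_W$. Their union is meagre. At a remaining level, (A2) gives the inclusion $\subseteq$ in (3.4). If $\xi\in K_f(\bar x)$ and $(\bar x,\xi)\in W$, then (3.5) gives $c\in\overline{O_W}$, hence $c\in O_W$. Since $W$ is arbitrary, $\xi\in N(S_c,\bar x)$.

For the converse, let $F_j\subseteq\mathbb R$ be nonempty, closed and nowhere dense. Put
$$f(y,z):=z+\tfrac12\sum_{j\ge1}\min\{(1-|y-3j|)_+,\,d(z,F_j)\}.$$
For $c\in F_j$, the set $S_c$ coincides with $\{z\le c\}$ near $\bar x=(3j-1,c)$. However, $\nabla f=(1/2,1)$ at points arbitrarily close to $\bar x$. □

In $\mathbb R^n$, if the limiting subdifferential $\partial f(\bar x)$ does not contain $0$, then $K_f(\bar x)=\mathbb R_+\partial f(\bar x)\cup\partial^\infty f(\bar x)$. Thus the standard upper estimate [12, Proposition 10.3] is an equality at generic levels, without the regularity assumed there.

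## 4. The size of the multiplier

In this section $X=\mathbb R^n$, $n\ge2$. For $c>\inf f$, put
$$D(p,c):=\tfrac12d(p,S_c)^2,\qquad V(p,c):=-\frac{\partial D}{\partial c}(p,c)\ge0,$$
the latter where the derivative exists and is finite. Differentiating a monotone value function is Clarke's idea [5]. To treat all normals at once, we also integrate over $p$.

**Lemma 4.1.** *Suppose that $V(p,c)$ exists and that $y$ is a nearest point of $S_c$ to $p$. For every $\eta>0$ there are $x$, $\zeta\in\partial^Ff(x)$ and $0<\lambda<V(p,c)+\eta$ such that*
$$\|x-y\|<\eta,\qquad f(x)<c+\eta,\qquad\|\lambda\zeta-(p-y)\|<\eta.$$

*Proof.* For $(x,s)\in\operatorname{epi}f$ near $(y,c)$ we have $\frac12\|x-p\|^2\ge D(p,s)$, with equality at $(y,c)$. Expanding both sides gives
$$(p-y,-V(p,c))\in N^F(\operatorname{epi}f,(y,c)).$$
Apply Lemma 2.2. □

**Theorem 4.2.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, $n\ge2$.*

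*(i) For almost every $c$, every proximal normal $\xi$ to $S_c$, at any $\bar x\in S_c$, satisfies*
$$\int_0^1\Lambda(\bar x,\xi;\epsilon)\,\epsilon^{n-2}\,d\epsilon<+\infty .$$
*In particular, $\Lambda(\epsilon)=o(\epsilon^{1-n})$ as $\epsilon\downarrow0$.*

*(ii) Let $\beta\ge n-1$ and $\alpha:=(n+1)/(\beta+2)$. For $c$ outside a set of $\alpha$-dimensional Hausdorff measure zero, every proximal normal to $S_c$ satisfies $\Lambda(\epsilon)=O(\epsilon^{-\beta})$.*

*Proof.* The function $D$ is continuous in $p$ and nonincreasing in $c$. Its derivative in $c$ can be computed along the increments $\pm1/j$, so $V$ and its domain are Borel. Moreover,
$$\int_a^bV(p,c)\,dc\le D(p,a)-D(p,b)\qquad(\inf f<a<b).$$
By Fubini's theorem, for almost every $c>\inf f$,
$$V(\cdot,c)\text{ exists almost everywhere and is locally integrable.} \tag{4.1}$$

Let $f(\bar x)=c>\inf f$, and let $\xi\ne0$ be a proximal normal. Translate $\bar x$ to $0$. For $a\ge1$ we have $\Lambda(0,a\xi;\epsilon)\le a\Lambda(0,\xi;\epsilon/a)$. We may therefore shorten $\xi$ and assume that
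$$\langle\xi,y\rangle\le\|y\|^2/16\qquad(y\in S_c). \tag{4.2}$$

(i) Assume (4.1). Let $p=s\xi+w$, where $1\le s\le2$, $w\perp\xi$ and $0<\|w\|<1$. A nearest point $y\in S_c$ to $p$ satisfies
$$\|y\|^2\le2\langle p,y\rangle\le\|y\|^2/4+2\|w\|\|y\|.$$
Hence $\|y\|\le3\|w\|$ and $\|(p-y)/s-\xi\|\le4\|w\|$. Lemma 4.1 gives
$$\Lambda(5\|w\|)\le V(p,c)$$
for almost every such $p$. Integrating over this cylinder, with polar coordinates in $\xi^\perp$, proves that the integral is finite. The last assertion follows because $\Lambda$ is nonincreasing.

(ii) Suppose that
$$0<t<\delta\le1,\qquad\Lambda(2\delta)>\delta^2/t. \tag{4.3}$$
We first show that some $y_0\in S_{c+t}$ satisfies
$$2\langle\xi,y_0\rangle-\tfrac12\|y_0\|^2>\delta^2. \tag{4.4}$$
We shall use the identity
$$\tfrac12\|p\|^2-D(p,c')=\max_{y\in S_{c'}}\big\{\langle p,y\rangle-\tfrac12\|y\|^2\big\}. \tag{4.5}$$

If no such $y_0$ exists, then $\langle\xi,y\rangle\le\|y\|^2/4+\delta^2/2$ on $S_{c+t}$. By (4.5), $D(\xi,c)-D(\xi,c+t)\le\delta^2/2$. Thus $V(\xi,c')\le\delta^2/t$ for some $c'\in(c,c+t)$. A nearest point $y\in S_{c'}$ to $\xi$ satisfies
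$$\|y\|^2\le2\langle\xi,y\rangle\le\|y\|^2/2+\delta^2,$$
so $\|y\|<2\delta$. Lemma 4.1 gives $\Lambda(2\delta)\le\delta^2/t$, contrary to (4.3).

Now consider the points $p=s\xi+w$ with
$$2\le s\le4,\qquad w\perp\xi,\qquad\|w\|\le\delta/2,\qquad\langle w,y_0\rangle\ge0.$$
At level $c+t$, the quantity (4.5) exceeds $\delta^2$, by (4.4). At level $c$, it is at most
$$\sup_y\{\|w\|\|y\|-\|y\|^2/4\}\le\delta^2/4,$$
by (4.2). These points $p$ fill a set of volume at least a positive constant times $\delta^{n-1}$, and remain in a bounded region independent of $\delta$.

Return to the original coordinates. For $R\in\mathbb N$, let $\nu_R$ be the Stieltjes measure on $(\inf f,+\infty)$ of the nondecreasing function
$$c\mapsto-\int_{B(0,R)}D(p,c)\,dp.$$
We have shown that (4.3) implies
$$\nu_R([c,c+t])\ge\gamma\delta^{n+1},$$
where $R$ and $\gamma>0$ are independent of $\delta$ and $t$.

If $\Lambda$ is not $O(\epsilon^{-\beta})$, choose $\delta_k\downarrow0$ with $\Lambda(2\delta_k)\delta_k^\beta\to\infty$. These values of $\Lambda$ are finite by Theorem 3.2(i). Put
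$$t_k:=2\delta_k^2/\Lambda(2\delta_k)=o(\delta_k^{\beta+2}).$$
Then (4.3) holds for large $k$, and $\nu_R([c,c+t_k])/t_k^\alpha\to\infty$. The points at which a Radon measure has infinite upper $\alpha$-density form an $\mathcal H^\alpha$-null set [9, Theorem 6.9]. Taking the union over $R$ proves (ii). □

For inequality constraints and smooth objectives, we can now quantify the positivity of $\mu_0$ in [10, Theorem 3.2].

**Corollary 4.3.** *Let $f_1,\dots,f_m$ be lower semicontinuous on $\mathbb R^n$, $n\ge2$, and let $C$ be closed. Almost every $c\in\mathbb R$ has the following property. Let $f_0$ be any $C^2$ function and $\bar x$ any local minimizer of $f_0$ on $\{x\in C:f_i(x)\le c,\ 1\le i\le m\}$. For each $\epsilon>0$ there are $x_i\in B(\bar x,\epsilon)$ and $\mu_0,\dots,\mu_m>0$, with sum $1$, such that*
$$0\in\mu_0\nabla f_0(\bar x)+\sum_{i=1}^m\mu_i\partial^Ff_i(x_i)+N^F(C,x_{m+1})+\epsilon\mu_0B_{\mathbb R^n}.$$
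*They can be chosen so that $\mu_0/\epsilon^{n-1}\to+\infty$ as $\epsilon\downarrow0$.*

*Proof.* Apply Theorem 4.2(i) to $f:=\max_if_i+\delta_C$ and $\xi:=-\nabla f_0(\bar x)$. Take $x,\zeta,\lambda$ satisfying (1.1) with tolerance $\epsilon/2$ and $\lambda<\Lambda(\epsilon/2)+1$.

Use the chain rule [10, Theorem 2.4] with outer function $\max_{i\le m}a_i+a_{m+1}$. For any $\eta>0$, it gives $x_i\in B(x,\eta)$ and $q_i>0$ with $\sum_{i=1}^mq_i\le2$ and
$$\zeta\in\sum_{i=1}^mq_i\partial^Ff_i(x_i)+N^F(C,x_{m+1})+\eta B_{\mathbb R^n}.$$
Take $\eta=\epsilon/(2+2\lambda)$, $\mu_0=(1+\lambda\sum q_i)^{-1}$ and $\mu_i=\mu_0\lambda q_i$. The inclusion follows, and $\mu_0\ge(3+2\Lambda(\epsilon/2))^{-1}$. □

## 5. Sharpness of the estimates

Say that a level $c$ *carries* an estimate if $\Lambda(\bar x,\xi;\cdot)$ satisfies it for some $\bar x\in f^{-1}(c)$ and some proximal normal $\xi$ to $S_c$ at $\bar x$.

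**Theorem 5.1.** *Let $n\ge2$.*

*(i) If $\omega(\epsilon)>0$ and $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$, there is a Lipschitz function on $\mathbb R^n$ for which every level carries*
$$\limsup_{\epsilon\downarrow0}\epsilon^{n-1}\Lambda(\epsilon)/\omega(\epsilon)=+\infty.$$

*(ii) For each $\beta\ge n-1$, there is a Lipschitz function on $\mathbb R^n$ for which the levels carrying $\Lambda(\epsilon)\ge\epsilon^{-\beta+o(1)}$ have Hausdorff dimension $(n+1)/(\beta+2)$.*

*(iii) For each nonincreasing $\phi:(0,1)\to(0,\infty)$, there is a Lipschitz function on $\ell_2$ for which every level carries $\Lambda(\epsilon)\ge\phi(\epsilon)$ for all small $\epsilon$.*

One construction gives all three statements. As in Whitney's example [14], a Cantor construction makes many levels critical. In addition, we arrange that level surfaces take a specified normal direction only where they move very fast.

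Let $Y$ be a Hilbert space, $e\in Y$ a unit vector and $X=Y\times\mathbb R$. Put $\eta_j:=8^{-j}$ and $r_0:=1$. Choose radii and integers with
$$0<r_j\le\kappa\eta_jr_{j-1},\qquad L_j\ge M_j\ge4\qquad(j\ge1),$$
where $\kappa\le1/8$ is an absolute constant fixed below. Put
$$s_j:=\eta_j^2r_j/24,\qquad\epsilon_j:=s_j/8,\qquad l_j:=1-\eta_j+\eta_jL_j/4\ge1.$$

Start from the unit ball $Q_0$ of $Y$. Give each ball $P=B(a_P,r_{j-1})$ of generation $j-1$ exactly $M_j$ children $Q=B(a_Q,r_j)$, whose centres lie in $B(a_P,r_{j-1}/2)$ and are more than $8r_j$ apart. If $\dim Y=\infty$, any $M_j$ is possible. If $\dim Y=n-1$, a volume comparison allows
$$M_j=\big\lfloor(r_{j-1}/(16r_j))^{n-1}\big\rfloor. \tag{5.1}$$

Fix a smooth radial function $\chi:Y\to[0,1]$, equal to $1$ on $B(0,2)$ and to $0$ outside $B(0,3)$. Set $\chi_Q(y):=\chi((y-a_Q)/r_j)$ for $j\ge1$, and $\chi_{Q_0}:=1$. Within one generation the supports are disjoint, and each lies in the parent ball.

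Let $I_j:=[-1/L_j,2/L_j]+\mathbb Z$. Choose smooth 1-periodic functions $h_j,b_j$ such that:

- $0\le h_j\le1$, $h_j=1$ on $[0,1/L_j]$, $h_j=0$ outside $I_j$, and $|h_j'|\le2L_j$;
- $b_j\ge0$, $\int_0^1b_j=1$, and $b_j=L_j/4$ on $I_j$.

Then $\psi_j(s):=\int_0^s(b_j-1)$ satisfies $|\psi_j|\le1$. Put $t_{Q_0}(c):=c$. If $Q$, of generation $j$, is child number $i\in\{0,\dots,M_j-1\}$ of $P$, put
$$\vartheta_Q:=t_P/r_j^2-i/M_j,\qquad t_Q:=t_P+\eta_jr_j^2\psi_j(\vartheta_Q),\qquad h_Q:=h_j(\vartheta_Q).$$
Thus
$$t_Q'\ge(1-\eta_j)t_P'>0,\qquad t_Q'=l_jt_P'\quad\text{where }\vartheta_Q\in I_j. \tag{5.2}$$
Finally, define
$$u(y,c):=c+\sum_{j\ge1}\ \sum_{Q\text{ of generation }j}\chi_Q(y)\big[t_Q(c)-t_P(c)+s_jh_Q(c)\langle e,y-a_Q\rangle\big].$$
Call $c$ *marked* if there is a chain $Q_0\supset Q_1\supset\cdots$, with $Q_j$ of generation $j$, such that $h_{Q_j}(c)=1$ for all $j\ge1$. If $L_j=M_j$ for all $j$, every level is marked, since the intervals $[i/M_j,(i+1)/M_j]$ cover a period.

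**Lemma 5.2.** *The relation $f(y,u(y,c))=c$ defines a Lipschitz function on $X$. Each marked level carries*
$$\Lambda(\epsilon_j)\ge l_1\cdots l_j/4\qquad\text{for all }j\ge1. \tag{5.3}$$

*Proof.* The sum over generation $j$ and its first two derivatives in $y$ are bounded by $A\eta_jr_j^2$, $A\eta_jr_j$ and $A\eta_j$, where $A$ is an absolute constant. Hence $u$ is continuous, and $u(\cdot,c)$ is $C^2$ with first and second derivatives bounded uniformly in $c$. Fix $\kappa\le\min\{1/8,1/(3A)\}$. Then
$$\sum_{i>j}A\eta_ir_i\le2A\kappa\eta_{j+1}^2r_j\le s_j/4. \tag{5.4}$$

We next prove that
$$u(y,c')-u(y,c)\ge\tfrac12\big(t_Q(c')-t_Q(c)\big)\quad\text{if }c'>c\text{ and }\chi_Q(y)=1. \tag{5.5}$$
On the support of $\chi_Q$, (5.2) and $|h_j'|\le2L_j$ give
$$|s_jh_Q'\langle e,y-a_Q\rangle|\le\eta_jt_Q'. \tag{5.6}$$
Fix $y$ and a partial sum of the series. The balls occurring in it with $\chi_Q(y)>0$ form a chain $Q_1\supset\cdots\supset Q_k$. If the chain is empty, the derivative in $c$ is $1$. Otherwise, all these cutoffs equal $1$ except possibly the last, whose value we call $q$. Put
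$$T:=(1-q)t_{Q_{k-1}}'+qt_{Q_k}'.$$
Since $\sum_{i\ge1}\eta_i=1/7$, we have $T\ge\frac67t_{Q_i}'$ for $0\le i<k$. Also $T\ge qt_{Q_k}'$. By (5.6), the derivative of the partial sum differs from $T$ by at most $T/6$. It is therefore at least $\frac57t_{Q_i}'$ whenever $\chi_{Q_i}(y)=1$. Integrating and passing to the limit proves (5.5).

Taking $Q=Q_0$ shows that $f$ is well defined and Lipschitz, with $S_c=\{(y,z):z\le u(y,c)\}$. Since $f$ is constant on each graph, (5.5) shows that every $\zeta\in\partial^Ff(y,u(y,c'))$ has the form
$$\zeta=a(-\nabla_yu(y,c'),1),\qquad a\le2/t_Q'(c')\quad\text{whenever }\chi_Q(y)=1. \tag{5.7}$$

Let $c$ be marked, and let $\bar y$ be the common point of its chain. Then $\nabla_yu(\bar y,c)=\sigma e$, where $\sigma:=\sum_{i\ge1}s_i<1$. The bound on second derivatives makes $\xi:=(-\sigma e,1)$ a proximal normal at $\bar x:=(\bar y,u(\bar y,c))$.

Suppose that $x=(y,u(y,c'))$, $\zeta$ and $\lambda$ satisfy (1.1) with $\epsilon=\epsilon_j$. By (5.7), $|\lambda a-1|<\epsilon_j$ and
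$$\langle\nabla_yu(y,c'),e\rangle\ge\frac{\sigma-\epsilon_j}{1+\epsilon_j}\ge\sigma-s_j/4.$$
On the other hand, $\|y-\bar y\|<r_j$, so $\chi_{Q_i}=1$ near $y$ for $i\le j$. By (5.4),
$$\langle\nabla_yu(y,c'),e\rangle\le\sum_{i=1}^js_ih_{Q_i}(c')+s_j/4.$$
Consequently $\sum_{i=1}^js_i(1-h_{Q_i}(c'))\le s_j/2$. This forces $h_{Q_i}(c')>0$ for $1\le i\le j$. By (5.2), $t_{Q_j}'(c')=l_1\cdots l_j$. Since $\lambda a>1/2$, (5.7) gives (5.3). □

*Proof of Theorem 5.1.* (i) Take $Y=\mathbb R^{n-1}$ and $L_j=M_j$ as in (5.1). Every level is marked. Moreover,
$$l_j\ge\frac{\eta_j}{4}\Big(\frac{r_{j-1}}{32r_j}\Big)^{n-1}.$$
Hence (5.3) gives $\Lambda(\epsilon_j)\ge\gamma_j\epsilon_j^{1-n}$, where $\gamma_j>0$ depends only on $j$ and $n$. Choose $r_j$ so small that $\omega(\epsilon_j)\le\gamma_j/j$.

(ii) Take $Y=\mathbb R^{n-1}$, $r_j=\kappa8^{-j^2}r_{j-1}$ and $M_j$ as in (5.1). Put $L_j=M_j$ if $\beta=n-1$, and $L_j=\lceil(r_{j-1}/r_j)^\beta\rceil\ge2M_j$ otherwise. Since $\log(1/r_j)$ has order $j^3$,
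$$l_1\cdots l_j=r_j^{-\beta+o(1)},\qquad\epsilon_j=r_j^{1+o(1)},\qquad r_{j+1}=r_j^{1+o(1)}.$$
By (5.3) and monotonicity, each marked level carries $\Lambda(\epsilon)\ge\epsilon^{-\beta+o(1)}$. This settles the case $\beta=n-1$.

For $\beta>n-1$, we build a Cantor set of marked levels. Each interval $J$ of generation $j$ is attached to a ball $Q$ of that generation. On $J$, the function $t_Q$ is affine with slope $l_1\cdots l_j$, and $t_Q(J)$ has length at least $\eta_jr_j^2/4$. Start with $J=[0,1]$ and $Q=Q_0$.

Given $J$, the interval $t_Q(J)$ contains at least
$$m_{j+1}:=\lfloor\eta_j(r_j/r_{j+1})^2M_{j+1}/8\rfloor$$
of the intervals
$$r_{j+1}^2\big[k/M_{j+1},\ k/M_{j+1}+1/L_{j+1}\big],\qquad k\in\mathbb Z.$$
Keep the preimages of exactly $m_{j+1}$ of them, and attach to each the child $Q'$ of $Q$ with number $k$ modulo $M_{j+1}$. On this preimage $h_{Q'}=1$, and (5.2) gives the required slope and length.

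Distinct intervals of generation $j$ are at distance at least
$$g_j:=\frac{r_j^2}{2M_jl_1\cdots l_{j-1}}=r_j^{\beta+2+o(1)}.$$
Give each of them mass $(m_1\cdots m_j)^{-1}=r_j^{n+1+o(1)}$. An interval $I$ with $g_{j+1}\le|I|<g_j$ meets at most one of them, so its mass is at most $|I|^{(n+1)/(\beta+2)+o(1)}$. The mass distribution principle gives the lower bound on the dimension. The upper bound follows from Theorem 4.2(ii), applied with exponents increasing to $\beta$.

(iii) Take $Y=\ell_2$, fix the radii, and choose $L_j=M_j$ so large that $l_j/4\ge\phi(\epsilon_{j+1})$. Every level is marked. For $\epsilon_{j+1}<\epsilon\le\epsilon_j$, we obtain $\Lambda(\epsilon)\ge\Lambda(\epsilon_j)\ge\phi(\epsilon)$. □

Each normal $\xi$ in these examples equals $-\nabla f_0(\bar x)$ for a quadratic $f_0$ minimized on $S_c$ at $\bar x$. The proof of (5.3) does not use the restriction on $f(x)$ in (1.1). Hence the rate for $\mu_0$ in Corollary 4.3 is optimal, even for one Lipschitz constraint and $C=\mathbb R^n$.

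## References

[1] Bolte J., Hochart A., Pauwels E., *Qualification conditions in semialgebraic programming,* SIAM J. Optim. **28**, 1867–1891, 2018.

[2] Borwein J. M., Treiman J. S., Zhu Q. J., *Necessary conditions for constrained optimization problems with semicontinuous and continuous data,* Trans. Amer. Math. Soc. **350**, 2409–2429, 1998.

[3] Cabot A., Thibault L., *Sequential formulae for the normal cone to sublevel sets,* Trans. Amer. Math. Soc. **366**, 6591–6628, 2014.

[4] Caro S., Correa R., Hantoute A., *Normal cones to sublevel sets of convex and quasi-convex supremum functions,* arXiv:2602.10342, 2026.

[5] Clarke F. H., *A new approach to Lagrange multipliers,* Math. Oper. Res. **1**, 165–174, 1976.

[6] Fabian M., *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss,* Acta Univ. Carolinae **30**, 51–56, 1989.

[7] Fort M. K., *Points of continuity of semi-continuous functions,* Publ. Math. Debrecen **2**, 100–102, 1951.

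[8] Leach E. B., Whitfield J. H. M., *Differentiable functions and rough norms on Banach spaces,* Proc. Amer. Math. Soc. **33**, 120–126, 1972.

[9] Mattila P., *Geometry of Sets and Measures in Euclidean Spaces,* Cambridge University Press, 1995.

[10] Ngai H. V., Théra M., *On necessary conditions for nonlipschitz optimization problems,* Rapport de recherche 2000-14, LACO, Université de Limoges, 2000.

[11] Nghia T. T. A., *A nondegenerate fuzzy optimality condition for constrained optimization problems without qualification conditions,* Nonlinear Anal. **75**, 6379–6390, 2012.

[12] Rockafellar R. T., Wets R. J.-B., *Variational Analysis,* Springer, Berlin, 1998.

[13] Spingarn J. E., Rockafellar R. T., *The generic nature of optimality conditions in nonlinear programming,* Math. Oper. Res. **4**, 425–430, 1979.

[14] Whitney H., *A function not constant on a connected set of critical points,* Duke Math. J. **1**, 514–517, 1935.
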